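# Beyond Lipschitz Coefficients: A Residual Barrier for PINNs and the Exact Range of Variable Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) approximate a solution of a partial differential equation (PDE) by making the $L^p$ norm of its residual small. Park, Song and Kang proposed variable splitting (VS-PINNs), which treats the gradient as a second unknown. They proved convergence to a generalized solution provided that the loss tends to zero and the second unknown converges, and left open whether networks of small loss exist for either method.

We answer this question for second-order linear equations of arbitrary type, with bounded principal coefficients in $W^{1,q}$ and $1\le p<\infty$. VS-PINNs reach every generalized solution of every such equation if and only if $q\ge\max\{p,p'\}$. For PINNs in dimension $d\ge2$, the condition is $q=\infty$.

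Our main construction is a strictly hyperbolic wave equation with a smooth source. Its coefficient is nearly constant, lies in $W^{1,q}$ for all finite $q$, and has any prescribed modulus of continuity weaker than Lipschitz. VS-PINNs reach its solution, yet no PINN lowers the residual of the zero function by more than an arbitrarily small prescribed amount.

## 1 Introduction

PDEs that describe heterogeneous media have coefficients of limited smoothness, and their solutions often exist only in a generalized sense. A numerical method for such equations should be able to approximate these solutions.

PINNs (Raissi et al., 2019) train a network to minimize the residuals of the equation and of the boundary condition. Park, Song and Kang (2024) showed that a convergent sequence with vanishing PINN loss can have a wrong limit. As a remedy they introduced VS-PINNs, in which an auxiliary variable $V$ stands for the gradient of the primary variable $u$. If the split loss tends to zero and $V$ converges in $L^p$, they proved that $u$ converges in $W^{1,p}$ to a generalized solution. Their theorem requires no ellipticity, and the principal coefficients need only be bounded and weakly differentiable.

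The theorem gives information only when its hypotheses can be met. Its authors conclude by leaving the following question open for both methods:

> *If the equation has a generalized solution, can the loss be driven to zero?*

We show that for PINNs the answer is negative as soon as the Lipschitz condition on the coefficients is weakened. Theorem 1 starts from the ordinary wave equation with any nonzero smooth compactly supported source, and perturbs the coefficient and the solution by arbitrarily small amounts. After the perturbation, the interior residual has a positive lower bound on all of $W^{2,p}$. No architecture, optimizer or boundary penalty can overcome this *residual barrier*.

Variable splitting does overcome it. Theorem 7 shows that VS-PINNs reach every generalized solution when the principal coefficients lie in $W^{1,\max\{p,p'\}}$, and Theorem 8 shows that this exponent cannot be lowered. For the usual $L^2$ loss, splitting therefore reduces the required regularity from $W^{1,\infty}$ to exactly $W^{1,2}$.

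After a review of related work, Section 2 fixes the setting. Section 3 constructs the barrier for PINNs. Section 4 determines the range of variable splitting and discusses the consequences, and Section 5 concludes.

### 1.1 Related Works

- **Failure modes and convergence of PINNs.** Shin et al. (2020), Wang et al. (2022) and Park et al. (2024) study whether a small loss implies a small error. The closest work on rough coefficients is by Luo and Zhou (2023), who show that residual minimization is biased toward a modified equation when elliptic coefficients jump. Choi et al. (2026) discuss difficulties of the strong residual for the $p$-Laplacian. In Theorem 1 the equation is linear, the coefficient is almost Lipschitz, and the pointwise residual of a smooth function is its true distributional residual.

- **Weak and strong solutions.** The positive result for Lipschitz coefficients is essentially the theorem of Friedrichs (1944), and we include it for completeness. Our positive result for VS-PINNs combines duality with the commutator lemma and the renormalization idea of DiPerna and Lions (1989). The planar example in Proposition 5 is a weighted variant of the construction of Serrin (1964).

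- **Wave equations with rough coefficients.** Colombini, Jannelli and Spagnolo (1987) and Colombini and Spagnolo (1989) found nonuniqueness and nonsolvability for Hölder coefficients. For log-Lipschitz coefficients, the Cauchy problem is well posed with a loss of derivatives (Colombini and Lerner, 1995; Colombini and Métivier, 2008). Our example can be placed inside this well-posed class. We know of no earlier example there in which a finite-energy solution exists but smooth functions cannot approximately solve the equation in $L^2$.

- **Convex integration.** Our iteration belongs to the method of De Lellis and Székelyhidi (2009). From Modena and Székelyhidi (2018), who treated transport equations, we take the idea of perturbing both the coefficient and the solution of a linear equation by concentrated oscillations. Qu and Zhang (2026) apply convex integration to a semilinear wave equation. The additional task here is to build a rough null solution while keeping a $W^{1,p}$ solution for a fixed source.

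## 2 Preliminaries

### 2.1 Notation

Throughout, $1\le p<\infty$, and $p'$ is its conjugate exponent. We write $D$ for the weak gradient, $D\cdot$ for the divergence and $T$ for the trace operator.

A *modulus weaker than Lipschitz* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(r)/r\to\infty$ as $r\to0$. We set

$$\|h\|_\omega=\|h\|_{L^\infty}+\sup_{x\ne x'}\frac{|h(x)-h(x')|}{\omega(|x-x'|)} .$$

On a convex set, $|h(x)-h(x')|\le\min\{2\|h\|_{L^\infty},\ \|Dh\|_{L^\infty}|x-x'|\}$. Hence

$$\|h_n\|_{L^\infty}\to0\ \text{ and }\ \sup_n\|Dh_n\|_{L^\infty}<\infty\quad\Longrightarrow\quad\|h_n\|_\omega\to0. \tag{1}$$

### 2.2 PDEs and Generalized Solutions

We consider

$$\mathcal Nu:=-D\cdot(ADu)+b^{\mathrm T}Du+cu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{2}$$

A *generalized solution* is a function $u^*\in W^{1,p}(\Omega)$ that satisfies the equation in distributions and has $Tu^*=g$. For $1\le q\le\infty$, we call (2) a *$(p,q)$-problem* if the following assumptions hold. They are those of Park et al. (2024), with the integrability of $DA$ made explicit.

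**Assumption 1.** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain.

**Assumption 2.** $A$, $b$ and $c$ are bounded, and $A\in W^{1,q}(\Omega)$.

**Assumption 3.** $f\in L^p(\Omega)$, $g\in L^p(\partial\Omega)$, and a generalized solution exists.

### 2.3 PINNs and VS-PINNs

Fix positive weights $\lambda_{\mathcal N},\lambda_D,\lambda_{\mathcal B}$. For $u\in W^{1,p}(\Omega)$ and $V\in W^{1,p}(\Omega,\mathbb R^d)$, the VS-PINN loss is

$$\mathcal L^{VS}_p(u,V)=\lambda_{\mathcal N}\|{-D\cdot(AV)}+b^{\mathrm T}V+cu-f\|_{L^p(\Omega)}+\lambda_D\|Du-V\|_{L^p(\Omega)}+\lambda_{\mathcal B}\|Tu-g\|_{L^p(\partial\Omega)} .$$

It is $+\infty$ if $D\cdot(AV)\notin L^p$. The PINN loss of $u\in W^{2,p}(\Omega)$ is $\mathcal L_p(u)=\mathcal L_p^{VS}(u,Du)$. Our lower bounds hold on these whole spaces.

In the positive results, a *network* has one hidden layer and a fixed smooth nonpolynomial activation. Such networks approximate every smooth function in $C^2$ on compact sets (Pinkus, 1999, Theorem 4.1).

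**Definition (Reachability).** PINNs *reach* a generalized solution $u^*$ if there are networks $u_n\to u^*$ in $W^{1,p}(\Omega)$ with $\mathcal L_p(u_n)\to0$. VS-PINNs *reach* $u^*$ if there are networks $u_n\to u^*$ in $W^{1,p}(\Omega)$ and $V_n\to Du^*$ in $L^p(\Omega)$ with $\mathcal L_p^{VS}(u_n,V_n)\to0$.

When $q>\max\{p,d\}$, the Hölder and Sobolev inequalities give

$$\|D\cdot(AV)\|_{L^p(\Omega)}\le C\|V\|_{W^{1,p}(\Omega)} . \tag{3}$$

## 3 Failure Mode of PINNs

This section contains two findings.

1. Theorem 1 gives a residual barrier, of essentially optimal height, for strictly hyperbolic equations in dimension $d\ge3$.
2. Proposition 5 gives a positive lower bound on the loss when $d=2$, for an operator that degenerates.

Let $d\ge3$ and write $x=(t,s,z)$ with $z\in\mathbb R^{d-2}$. Put $\Omega_\sigma=(-\sigma,\sigma)^d$, $\Omega=\Omega_1$ and $\mathcal S=\{|t|\le1\}$. We study

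$$L_au=\partial_t(a\,\partial_tu)-\partial_s(a\,\partial_su)-\Delta_zu .$$

This is the operator in (2) with $A=\operatorname{diag}(-a,a,1,\dots,1)$ and $b=c=0$.

Let $\mathcal F$ be the set of smooth compactly supported functions on the closed slab $\mathcal S$ that vanish near $t=-1$. If $a-1\in C_c^\infty(\Omega)$, $|a-1|\le\frac12$ and $e\in\mathcal F$, classical theory gives a unique $v\in\mathcal F$ with $L_av=e$. The propagation speed is at most $\sqrt2$.

Let $\mathsf d_p(f)$ be the distance in $L^p(\Omega)$ from $f$ to the functions of $z$ alone. It is positive for every nonzero $f\in C_c^\infty(\Omega)$. If $f$ is odd in $s$, then $\mathsf d_p(f)=\|f\|_{L^p}$, because taking the odd part does not increase the norm.

**Theorem 1.** *Let $d\ge3$, $1<p<\infty$, $f\in C_c^\infty(\Omega)$ and $0<\varepsilon<\frac12$, and let $\omega$ be a modulus weaker than Lipschitz. Let $u_0\in\mathcal F$ solve $L_1u_0=f$. There are functions $a$ and $u^*$ on $\mathcal S$ with the following properties.*

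1. *The function $a-1$ has compact support in $\Omega$, satisfies $\|a-1\|_\omega\le\varepsilon$, and lies in $W^{1,q}$ for every $q<\infty$.*
2. *The function $u^*$ has compact support, vanishes near $t=-1$, and solves $L_au^*=f$ in distributions. Moreover, $\|u^*-u_0\|_{W^{1,p}(\mathcal S)}\le\varepsilon$ and $\|u^*-u_0\|_\omega\le\varepsilon$.*
3. *Every $v\in W^{2,p}(\Omega)$ satisfies*

$$\|L_av-f\|_{L^p(\Omega)}\ge\mathsf d_p(f)-\varepsilon. \tag{4}$$

With $g=Tu^*$, this is a $(p,q)$-problem for every finite $q$. The constant $\mathsf d_p(f)$ cannot be increased, since $L_av=-\Delta_zv$ for $v=v(z)$. Thus no PINN does appreciably better than one that ignores $t$ and $s$. For $f$ odd in $s$, none does appreciably better than zero.

The proof constructs, together with $a$ and $u^*$, a function $w\in L^{p'}$ that annihilates $L_a(W^{2,p})$ but not $f$. We use the characteristic coordinates $y_1=(t+s)/\sqrt2$ and $y_2=(t-s)/\sqrt2$, and write $\partial_i=\partial/\partial y_i$ and $D_y=(\partial_1,\partial_2)$. Then

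$$L_a=M_a-\Delta_z,\qquad M_av:=\partial_1(a\,\partial_2v)+\partial_2(a\,\partial_1v).$$

The first lemma will let us keep the source exactly equal to $f$. Here and below, $O(\cdot)$ refers to the supremum norm unless another norm is named.

**Lemma 2.** *Let $a_\lambda-1\in C_c^\infty(\Omega)$ with $|a_\lambda-1|\le\frac12$, and let $e_\lambda\in\mathcal F$ be supported in a fixed compact set. Suppose that, for every multi-index $\beta$,*

$$D_z^\beta Da_\lambda=O(1),\qquad D_z^\beta e_\lambda=O(\lambda^{-1})\qquad\text{as }\lambda\to\infty .$$

*Then the solution $v\in\mathcal F$ of $L_{a_\lambda}v=e_\lambda$ satisfies $\|v\|_{C^1(\mathcal S)}=O(\lambda^{-1})$.*

*Proof.* We drop the subscript $\lambda$ and write the equation as

$$Pv:=v_{tt}-v_{ss}-a^{-1}\Delta_zv=a^{-1}(e-a_tv_t+a_sv_s). \tag{5}$$

For $h\in\mathcal F$, integration by parts gives

$$\frac{d}{dt}\int\big(h_t^2+h_s^2+a^{-1}|D_zh|^2\big)\,ds\,dz\le C\int\big(|Dh|^2+|Ph|^2\big)\,ds\,dz,$$

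where $C$ depends only on $\|Da\|_{L^\infty}$. For $|\beta|\le n$, the Leibniz rule and (5) give

$$|PD_z^\beta v|\le C_n\sum_{|\gamma|\le n}\big(|D_z^\gamma e|+|DD_z^\gamma v|\big).$$

Indeed, every term in which a derivative falls on the coefficient of $\Delta_z$ has at most $n+1$ derivatives on $v$, all in $z$.

Sum over $|\beta|\le n$ and apply Gronwall's inequality. For every $\beta$, this shows that $DD_z^\beta v$ is $O(\lambda^{-1})$ in $L^\infty_tL^2_{s,z}$. Integration in $t$ gives the same bound for $D_z^\beta v$. We now control one derivative in the single variable $s$, together with any number of derivatives in $z$. By the Sobolev inequality, $v$, $D_zv$ and $\Delta_zv$ are uniformly $O(\lambda^{-1})$.

Equation (5) then yields $|\partial_1\partial_2v|\le C(|D_yv|+\lambda^{-1})$. Let $G(t)=\sup|D_yv(t,\cdot)|$. Integrating from $t=-1$ along lines parallel to the $y_1$- and $y_2$-axes gives

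$$G(t)\le C\int_{-1}^t\big(G(t')+\lambda^{-1}\big)\,dt'.$$

A second application of Gronwall's inequality finishes the proof. ∎

A *state* is a quadruple $(a,u,w,R)$ with $u\in\mathcal F$, with $a-1,\ w,\ R^1,\ R^2\in C_c^\infty(\Omega)$, and with

$$\|a-1\|_{L^\infty}<\tfrac12,\qquad L_au=f,\qquad L_aw=D_y\cdot R .$$

It has *size* $\sigma$ if $a-1$, $w$ and $R$ are supported in $\Omega_\sigma$.

Let $\ell\le1$ be a power of two, and let $\mathcal Q_\ell$ be the closed dyadic squares of side $\ell$ in the $y$-plane. We measure the error $R$ on each slice by its upper Riemann sum

$$[R]_\ell(z)=\ell^2\sum_{Q\in\mathcal Q_\ell}\max_{y\in Q}|R(y,z)| .$$

This quantity is subadditive in $R$ and does not increase when $\ell$ decreases. For $R$ supported in $\Omega$, it is at most $C\|R\|_{L^\infty}$.

**Lemma 3.** *There is $C_0=C_0(d,p)\ge1$ with the following property. Let $(a,u,w,R)$ be a state of size $\sigma$, where $\sigma+5\ell<1$. Suppose that $U,m>0$ and $0<\Theta\le1$ satisfy*

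$$\|Du\|_{L^\infty}\le U,\qquad\int[R]_\ell\,dz\le m,\qquad\sup_z\,[R]_\ell\le m/\Theta. \tag{6}$$

*Put $\hat U=C_0U/\ell$ and $\hat m=C_0\ell m$. For every $\nu>0$ there is a state $(\hat a,\hat u,\hat w,\hat R)$ of size $\sigma+5\ell$ that satisfies (6) with $\hat U,\hat m$ in place of $U,m$, and*

$$\|\hat u-u\|_{W^{1,p}(\mathcal S)}\le\hat U(\ell\Theta)^{1/p},\qquad\|\hat w-w\|_{L^{p'}}\le\hat m\,\ell^{1/p'}(\ell\Theta)^{-1/p}, \tag{7}$$

$$\|D(\hat a-a)\|_{L^\infty}\le C_0\ell^{-2},\qquad|\operatorname{supp}(\hat a-a)|\le C_0\Theta,\qquad\|\hat a-a\|_\omega+\|\hat u-u\|_\omega\le\nu. \tag{8}$$

*Proof.* Constants $C$ depend only on $d$ and $p$. Constants in $O(\cdot)$ may depend on everything chosen before the large parameter in question. Put $H=20m/\Theta$ and $Z=(-\sigma,\sigma)^{d-2}$.

**Step 1: moving each piece of the error to its own slices.** Take a nonnegative smooth partition of unity $\{\zeta_Q\}_{Q\in\mathcal Q_\ell}$ of the $y$-plane, with $\zeta_Q$ supported in the concentric square $2Q$. List the nonzero functions $\zeta_QR^i$ as $\rho_1,\dots,\rho_J$, and let $Q_j$ and $i_j$ be the square and the index belonging to $\rho_j$. Then

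$$D_y\cdot R=\sum_j\partial_{i_j}\rho_j,\qquad\ell^2\sum_j\max_y|\rho_j(y,z)|\le18[R]_\ell(z).$$

Approximating the maxima from above, choose smooth positive functions $\theta_j$ on $\bar Z$ with

$$|\rho_j(y,z)|\le H\ell^{-2}\theta_j(z),\qquad H\sum_j\theta_j\le18[R]_\ell+m .$$

By (6), $\sum_j\theta_j\le19/20$ and $\int_Z\sum_j\theta_j\le C\Theta$.

Let $\tau_j=\sum_{j'<j}\theta_{j'}$. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le2$ and $\int\chi=1$. Define

$$\chi_j(z,\tau)=\frac1{\theta_j(z)}\,\chi\Big(\frac{\tau-\tau_j(z)}{\theta_j(z)}\Big),\qquad0\le\tau\le1,$$

and extend it with period one in $\tau$. It is smooth and has mean one in $\tau$. Hence there is a smooth $\Xi_j(z,\tau)$, periodic in $\tau$, with $\partial_\tau^2\Xi_j=1-\chi_j$.

For large $N$, with $\{\cdot\}$ denoting the fractional part, set

$$\tilde\rho_j=\rho_j\,\chi_j(z,Nz_1),\qquad E_j=\big\{z\in Z:\ \tau_j(z)<\{Nz_1\}<\tau_j(z)+\theta_j(z)\big\}.$$

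The sets $E_j$ are open and disjoint. As $N\to\infty$, the measure of their union $E$ tends to $\int_Z\sum_j\theta_j$. Thus, for large $N$,

$$\operatorname{supp}\tilde\rho_j\subset2Q_j\times E_j,\qquad|\tilde\rho_j|\le2H\ell^{-2},\qquad|E|\le C\Theta. \tag{9}$$

Let $P_j=N^{-2}\rho_j\,\Xi_j(z,Nz_1)$ and $w^c=\sum_j\partial_{i_j}P_j$. Both $w^c$ and $D_yw^c$ are $O(N^{-2})$, and

$$-\Delta_zP_j=\tilde\rho_j-\rho_j+O(N^{-1}).$$

It follows that

$$L_a(w+w^c)=\sum_j\partial_{i_j}\tilde\rho_j+D_y\cdot R^c,\qquad R^c=O(N^{-1}), \tag{10}$$

where $w^c$ and $R^c$ are smooth and supported in $\operatorname{supp}R$. Fix $N$ so large that (9) holds and

$$\sup_z\,[R^c]_\ell\le\ell m,\qquad\|w^c\|_{L^{p'}}\le H(\ell^2\Theta)^{1/p'} .$$

**Step 2: oscillations with characteristic phases.** Introduce the transport operators

$$X_ih=\partial_i(ah)+a\,\partial_ih=2a^{1/2}\partial_i(a^{1/2}h).$$

Choose $\kappa_j\in C_c^\infty(3Q_j)$ equal to one on $2Q_j$, with $|D\kappa_j|\le C/\ell$. Choose $\xi_j\in C_c^\infty(E_j)$ equal to one on the $z$-projection of $\operatorname{supp}\tilde\rho_j$. Both cutoffs take values in $[0,1]$. With $i=i_j$, define

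$$\psi_j=Ha^{-1/2}\kappa_j(y)\xi_j(z),\qquad\alpha_j=\frac{2a^{1/2}\tilde\rho_j}{H},\qquad\phi_j=-\frac1{2a^{1/2}}\int_{-\infty}^{y_i}a^{-1/2}\alpha_j\,\partial_iu\;dy_i .$$

Since $t$ increases with $y_i$, we have $\phi_j\in\mathcal F$. These choices give

$$\alpha_j\psi_j=2\tilde\rho_j,\qquad X_i\phi_j=-\alpha_j\partial_iu,\qquad X_i\psi_j=2Ha^{1/2}\xi_j\,\partial_i\kappa_j, \tag{11}$$

$$|\psi_j|\le CH,\qquad|X_i\psi_j|\le CH/\ell,\qquad|\alpha_j|\le C\ell^{-2},\qquad|\phi_j|\le CU/\ell. \tag{12}$$

No derivative of $a$ enters (12). The functions $\psi_j$ and $\alpha_j$ are supported in $3Q_j\times E_j$. Within $\mathcal S$, the function $\phi_j$ is supported in the product of $E_j$ with a strip of area at most $C\ell$.

For large $\lambda$, let $\vartheta_j=\lambda y_{3-i_j}$ and

$$a_+=\lambda^{-1}\sum_j\alpha_j\sin\vartheta_j,\qquad u_+=\lambda^{-1}\sum_j\phi_j\sin\vartheta_j,\qquad w_+=\lambda^{-1}\sum_j\partial_{3-i_j}(\psi_j\sin\vartheta_j).$$

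Set $\hat a=a+a_+$ and $\hat w=w+w^c+w_+$.

Terms with different $j$ do not interact, because the $E_j$ are disjoint. In the next two steps we therefore compute with one $j$, omit that subscript, and assume by symmetry that $i_j=1$. Thus $\vartheta=\lambda y_2$.

**Step 3: the equation for $\hat u$.** We have

$$e:=L_{\hat a}(u+u_+)-f=L_au_++M_{a_+}(u+u_+).$$

Only $\partial_2$ differentiates the phase, so

$$L_au_+=(X_1\phi)\cos\vartheta+O(\lambda^{-1}),\qquad M_{a_+}(u+u_+)=\alpha\,\partial_1u\,\cos\vartheta+O(\lambda^{-1}).$$

The leading terms cancel by (11). What remains is a finite sum of terms, each the product of a negative power of $\lambda$, a fixed element of $\mathcal F$, and a trigonometric polynomial in $\vartheta$. Hence every $z$-derivative of $e$ is $O(\lambda^{-1})$. Similarly, every $z$-derivative of $D\hat a$ is $O(1)$.

Lemma 2 gives $v\in\mathcal F$ with $L_{\hat a}v=e$ and $\|v\|_{C^1}=O(\lambda^{-1})$. Its support lies in a compact set independent of $\lambda$. We put $\hat u=u+u_+-v$, so that $L_{\hat a}\hat u=f$.

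**Step 4: the equation for $\hat w$.** Write $F\equiv G$ if $F-G=D_y\cdot S$ for a smooth field $S=O(\lambda^{-1})$ supported in $\Omega_{\sigma+5\ell}$. If $h\in C_c^\infty(\Omega_{\sigma+5\ell})$ does not depend on $\lambda$ and $n\ge1$, then

$$\partial_1(h\cos n\vartheta)=\frac1{n\lambda}\big[\partial_2(\partial_1h\,\sin n\vartheta)-\partial_1(\partial_2h\,\sin n\vartheta)\big]\equiv0. \tag{13}$$

Expand

$$L_{\hat a}\hat w=L_a(w+w^c)+M_{a_+}(w+w^c)-\Delta_zw_++M_aw_++M_{a_+}w_+ .$$

The second term is $\equiv0$ because $a_+=O(\lambda^{-1})$. So is the third, because $\Delta_zw_+=\partial_2(\lambda^{-1}\Delta_z\psi\,\sin\vartheta)$.

For the fourth term, use $w_+=\psi\cos\vartheta+\lambda^{-1}\partial_2\psi\,\sin\vartheta$ and (13):

$$M_aw_+=\partial_2(X_1w_+)-\partial_1(w_+\partial_2a)\equiv\partial_2\big((X_1\psi)\cos\vartheta\big).$$

For the fifth term, $a_+\partial_1w_+=O(\lambda^{-1})$ and $a_+\partial_2w_+=-\alpha\psi\sin^2\vartheta+O(\lambda^{-1})$. By (11) and (13),

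$$M_{a_+}w_+\equiv-\partial_1\big(\tilde\rho\,(1-\cos2\vartheta)\big)\equiv-\partial_1\tilde\rho .$$

This cancels the corresponding term of (10). Consequently $L_{\hat a}\hat w=D_y\cdot\hat R$, where

$$\hat R=\sum_j(X_{i_j}\psi_j)\cos\vartheta_j\;\mathbf e_{3-i_j}+R^c+O(\lambda^{-1}) \tag{14}$$

and $\mathbf e_1,\mathbf e_2$ are the coordinate vectors of the $y$-plane.

**Step 5: the estimates.** For fixed $z$, the sum in (14) is supported in a single square $3Q_j$, and it vanishes unless $z\in E$. By (12), its upper Riemann sum is at most

$$C\ell^2\,\frac H\ell\,\mathbf 1_E(z)\le C\,\frac{\ell m}{\Theta}\,\mathbf 1_E(z).$$

Since $|E|\le C\Theta$, both bounds on $[\hat R]_\ell$ follow for large $\lambda$.

In the same way, (12) and the description of the supports give, for large $\lambda$,

$$\|D\hat u\|_{L^\infty}\le\frac{CU}\ell,\qquad\|\hat u-u\|_{W^{1,p}(\mathcal S)}\le\frac{CU}\ell(\ell\Theta)^{1/p},$$

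$$\|\hat w-w\|_{L^{p'}}\le CH(\ell^2\Theta)^{1/p'}\le C\,\ell m\,\ell^{1/p'}(\ell\Theta)^{-1/p}.$$

The first two bounds in (8) follow from (9) and (12). As $\lambda\to\infty$, both $\hat a-a$ and $\hat u-u$ tend to zero uniformly with bounded gradients. By (1), a large $\lambda$ gives the last bound in (8), and also $\|\hat a-1\|_{L^\infty}<\frac12$. ∎

Each step multiplies $mU$ by the constant $C_0^2$, whereas the product of the two bounds in (7) carries the extra factor $\ell^{1/p'}$. This gain makes both sequences converge.

*Proof of Theorem 1.* Fix $0<\delta\le\varepsilon$. The annihilator in $L^p(\Omega)$ of

$$\{D_y\cdot P:\ P\in C_c^\infty(\Omega,\mathbb R^2)\}\subset L^{p'}(\Omega)$$

consists of the functions of $z$ alone. By the Hahn–Banach theorem there is $w_0=D_y\cdot P$ with

$$\|w_0\|_{L^{p'}}\le1,\qquad\int w_0f\ge\mathsf d_p(f)-\delta .$$

Put $a_0=1$ and $R_0=(\partial_2w_0,\partial_1w_0)-\Delta_zP$. Then $(a_0,u_0,w_0,R_0)$ is a state of some size $\sigma_0<1$. Let $U_0=1+\|Du_0\|_{L^\infty}$, and let $m_0>0$ bound both $\int[R_0]_1\,dz$ and $\sup_z[R_0]_1$.

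For a small power of two $\ell$, define

$$\ell_k=\ell^{k+1},\qquad U_{k+1}=\frac{C_0U_k}{\ell_k},\qquad m_{k+1}=C_0\ell_km_k,\qquad\Theta_k=\frac1{\ell_k}\Big(\frac{2^{-k-1}\delta}{U_{k+1}}\Big)^p .$$

We require $\sigma_0+5\sum_k\ell_k<1$. Since $U_{k+1}\ge(\ell_0\cdots\ell_k)^{-1}$, we have

$$\Theta_k\le\ell^{k(k+1)/2}\le1,\qquad\frac{\Theta_{k+1}}{\Theta_k}=\frac1\ell\Big(\frac{\ell_{k+1}}{2C_0}\Big)^p\le1. \tag{15}$$

Apply Lemma 3 successively with parameters $\ell_k,U_k,m_k,\Theta_k$ and $\nu=2^{-k-1}\delta$. Because $\ell_k$ and $\Theta_k$ are nonincreasing, each conclusion supplies the next hypothesis (6). We obtain states $(a_k,u_k,w_k,R_k)$.

By (7), (8), (15) and the identity $m_kU_k=C_0^{2k}m_0U_0$,

$$\|u_{k+1}-u_k\|_{W^{1,p}(\mathcal S)}\le2^{-k-1}\delta,$$

$$\|w_{k+1}-w_k\|_{L^{p'}}\le\delta^{-1}m_0U_0\big(2C_0^2\ell^{1/p'}\big)^{k+1},$$

$$\|D(a_{k+1}-a_k)\|_{L^q}\le C_0^2\,\ell^{-2(k+1)}\,\ell^{k(k+1)/(2q)} .$$

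Since $p'<\infty$, we can fix $\ell$ so small that the second bounds sum to at most $\delta$. The third bounds are summable for every finite $q$.

Hence $u_k\to u^*$ in $W^{1,p}(\mathcal S)$, $a_k\to a$ in every $W^{1,q}(\Omega)$ with $q<\infty$, and $w_k\to w$ in $L^{p'}$ with $\|w-w_0\|_{L^{p'}}\le\delta$. By (8), the first two sequences also converge in $\|\cdot\|_\omega$, and their total change in that norm is at most $\delta$.

The functions $a-1$ and $w$ have compact support in $\Omega$. By finite propagation speed, all $u_k$ are supported in one compact subset of $\mathcal S\cap\{t>-1\}$. The equation $L_{a_k}u_k=f$ passes to the limit in distributions. This proves properties 1 and 2.

Finally, $\|R_k\|_{L^1}\le m_k=m_0C_0^k\ell^{k(k+1)/2}\to0$. For $v\in C^\infty(\bar\Omega)$ we have $L_{a_k}v\to L_av$ in $L^p$, and therefore

$$\int_\Omega w\,L_av=\lim_k\int_\Omega w_k\,L_{a_k}v=-\lim_k\int_\Omega R_k\cdot D_yv=0. \tag{16}$$

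By (3) and density, $\int_\Omega w\,L_av=0$ for all $v\in W^{2,p}(\Omega)$. Thus

$$(1+\delta)\|L_av-f\|_{L^p}\ge\int_\Omega wf\ge\mathsf d_p(f)-\delta-\delta\|f\|_{L^p}.$$

Choosing $\delta$ small enough at the outset gives (4). ∎

**Remark 4 (The solution is unique).** Take $\omega(r)=r(1+|\log r|)$. For log-Lipschitz coefficients and no lower-order terms, a solution in $H^\rho(\mathcal S)$, $\rho>0$, is determined by its source and Cauchy data (Colombini and Métivier, 2008, Theorem 2.4 of the arXiv version). Our $u^*$ is log-Lipschitz and compactly supported, so it lies in $H^\rho(\mathcal S)$ for all $\rho<1$. It is therefore the unique solution in their sense.

Their condition $\rho>0$ cannot be relaxed to $\rho=0$. For $p=2$, the function $w$ is a nonzero compactly supported $L^2$ solution of $L_aw=0$ in the sense of (16).

The construction above needs the transverse variable $z$. In the plane we use an explicit example.

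**Proposition 5.** *For $d=2$, $1<p<\infty$ and $q<\infty$, some $(p,q)$-problem has $\inf\mathcal L_p>0$.*

*Proof.* We may assume $q>\max\{2,p\}$. Choose $\beta\in(1-2/p,1)$ and $\gamma\in(0,2-2/p)$ such that $\alpha:=\gamma-\beta>1-2/q$ and $\beta+\gamma\ne0$. On the unit disc $\Omega$, in polar coordinates, let

$$A=r^\alpha\,(e_r\otimes e_r+\beta\gamma\,e_\theta\otimes e_\theta)\in W^{1,q}(\Omega)\cap L^\infty(\Omega).$$

Away from the origin, $D\cdot\big(AD(h(r)\cos\theta)\big)=(Kh)\cos\theta$, where

$$Kh=r^{-1}(r^{1+\alpha}h')'-\beta\gamma\,r^{\alpha-2}h .$$

Both $r^\beta$ and $r^{-\gamma}$ lie in the kernel of $K$.

Take a smooth $h>0$ on $(0,1)$ that equals $r^{-\gamma}$ near $0$ and $|r^{-\gamma}-r^\beta|$ near $1$. Set $b=0$ and $c=Kh/h\in C_c^\infty(0,1)$. Then $w=h\cos\theta$ lies in $L^{p'}$, vanishes on $\partial\Omega$, and satisfies $\mathcal Nw=0$ away from the origin.

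Let $u^*=\zeta(r)r^\beta\cos\theta$, where $\zeta$ is smooth, equals one near $0$ and vanishes near $1$. Then $u^*\in W^{1,p}$, and $f=\mathcal Nu^*$, computed away from the origin, lies in $C_c^\infty(\Omega)$. The integral of $|ADu^*|$ over $\{r=\epsilon\}$ is $O(\epsilon^\gamma)$, so $u^*$ is a generalized solution with $g=0$.

Green's formula gives

$$\int_{r>\epsilon}w\,\mathcal Nv=h'(1)\int_{\partial\Omega}v\cos\theta+\epsilon^{1+\alpha}\int_0^{2\pi}(w\,\partial_rv-v\,\partial_rw)\big|_{r=\epsilon}\,d\theta .$$

For $v=u^*$ and small $\epsilon$, the last term equals $\pi(\beta+\gamma)$. For $v\in C^\infty(\bar\Omega)$ it is $O(\epsilon^{1-\beta})$, because the constant $v(0)$ integrates to zero against $\cos\theta$. Hence

$$\int_\Omega w\,(f-\mathcal Nv)+h'(1)\int_{\partial\Omega}v\cos\theta=\pi(\beta+\gamma)\ne0 .$$

By (3), this identity extends to $v\in W^{2,p}(\Omega)$. Its left side is at most $C\mathcal L_p(v)$ in absolute value. ∎

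## 4 Variable Splitting

We determine the range of variable splitting in two steps.

1. Theorem 7 constructs networks of vanishing loss when $q\ge\max\{p,p'\}$.
2. Theorem 8 gives a positive lower bound on the loss for every smaller $q$.

### 4.1 Feasibility Analysis for Variable Splitting

For $\eta\in C_c^\infty(\mathbb R^d)$ with $\int\eta=1$, write $\eta_\epsilon=\epsilon^{-d}\eta(\cdot/\epsilon)$ and $v_\epsilon=\eta_\epsilon*v$. We recall the commutator lemma of Friedrichs (1944) and DiPerna and Lions (1989), with its short proof.

**Lemma 6.** *Let $\mu\in W^{1,q}_{loc}(\mathbb R^d)$ and $v\in L^r_{loc}(\mathbb R^d)$, where $1/\varkappa:=1/q+1/r\in(0,1]$. Then $D_j(\mu v_\epsilon)-(D_j(\mu v))_\epsilon\to0$ in $L^\varkappa_{loc}$.*

*Proof.* The expression equals

$$v_\epsilon D_j\mu+\int\frac{\mu(x)-\mu(x-\epsilon\xi)}{\epsilon}\,v(x-\epsilon\xi)\,D_j\eta(\xi)\,d\xi .$$

Each factor converges locally in norm if its exponent is finite, and boundedly in measure otherwise. The limit in $L^\varkappa_{loc}$ is therefore $vD_j\mu+v\int(\xi\cdot D\mu)D_j\eta\,d\xi=0$. ∎

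For $v\in L^p$ and finite $q$, the lemma gives convergence only below the exponent $p$. Theorem 1 shows that this loss cannot be repaired among gradient fields. Among arbitrary fields it can, because the dual equation is of first order and its solutions can be truncated.

**Theorem 7.** *Let $u^*$ be a generalized solution of a $(p,q)$-problem. If $q\ge\max\{p,p'\}$, then VS-PINNs reach $u^*$. If $q=\infty$, then PINNs also reach $u^*$.*

*Proof.* Since $A\in W^{1,p}\cap L^\infty$, both losses are continuous under $C^2(\bar\Omega)$ convergence. It therefore suffices to find smooth approximations. Extend $A$ to a bounded $W^{1,q}$ function on $\mathbb R^d$, and extend all other functions on $\Omega$ by zero. The equation gives

$$F:=D\cdot(ADu^*)=b^{\mathrm T}Du^*+cu^*-f\in L^p(\Omega).$$

**Step 1: mollification up to the boundary.** By Assumption 1, there are finitely many $\zeta_i\in C_c^\infty(\mathbb R^d)$ summing to one on $\bar\Omega$, and kernels $\eta^i$ supported in suitable cones, with the following property. For small $\epsilon$ and all $x\in\bar\Omega$ in a fixed neighborhood of $\operatorname{supp}\zeta_i$, the set $x-\epsilon\operatorname{supp}\eta^i$ lies in $\Omega$.

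Suppose that $Y\in L^p(\Omega,\mathbb R^d)$ vanishes outside $\operatorname{supp}\zeta_i$ and that $D\cdot(AY)\in L^p(\Omega)$. At points of $\Omega$, mollification by $\eta^i_\epsilon$ does not see the boundary term created by the zero extension. Lemma 6 then gives

$$D\cdot\big(A\,(\eta^i_\epsilon*Y)\big)\to D\cdot(AY)\quad\text{in }L^\varkappa(\Omega),\qquad\frac1\varkappa=\frac1p+\frac1q\le1. \tag{17}$$

If $q=\infty$, apply (17) to $Y=D(\zeta_iu^*)$, with $\varkappa=p$. The functions $\sum_i\eta^i_\epsilon*(\zeta_iu^*)$ converge to $u^*$ in $W^{1,p}(\Omega)$, and their PINN loss tends to zero. This proves the second assertion.

For general $q\ge p'$, apply (17) to $Y=\zeta_iDu^*$ and sum over $i$. We obtain $\Phi^\epsilon\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ with

$$\Phi^\epsilon\to Du^*\ \text{ in }L^p(\Omega),\qquad D\cdot(A\Phi^\epsilon)\to F\ \text{ in }L^1(\Omega). \tag{18}$$

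**Step 2: truncating the dual variable.** Suppose that $w\in L^{p'}(\Omega)$ and $h\in L^{p'}(\Omega,\mathbb R^d)$ satisfy

$$\int_\Omega\big(w\,D\cdot(A\Phi)+h\cdot\Phi\big)=0\qquad\text{for all }\Phi\in C_c^\infty(\mathbb R^d,\mathbb R^d). \tag{19}$$

In distributions on all of $\mathbb R^d$, this says

$$\sum_j\big(D_j(A_{ji}w)-wD_jA_{ji}\big)=h_i .$$

Since $A\in W^{1,p}_{loc}$, Lemma 6 with exponents $p$ and $p'$ shows that $A^{\mathrm T}Dw_\epsilon\to h$ in $L^1(\mathbb R^d)$.

Let $\beta_k(\tau)=k\tanh(\tau/k)$. Integration by parts gives

$$\int_{\mathbb R^d}\big(\beta_k(w_\epsilon)\,D\cdot(A\Phi)+\beta_k'(w_\epsilon)\,A^{\mathrm T}Dw_\epsilon\cdot\Phi\big)=0 .$$

The functions $\beta_k$ and $\beta_k'$ are bounded and continuous, and $\beta_k(0)=0$. Letting $\epsilon\to0$, we find that the pair $(\beta_k(w),\beta_k'(w)h)$ also satisfies (19).

Because $\beta_k(w)$ is bounded, the convergence in (18) is now sufficient to give

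$$\int_\Omega\big(\beta_k(w)F+\beta_k'(w)\,h\cdot Du^*\big)=0 .$$

As $k\to\infty$, dominated convergence yields $\int_\Omega(wF+h\cdot Du^*)=0$.

**Step 3: conclusion.** Every continuous functional on $L^p\times L^p$ that annihilates all pairs $(D\cdot(A\Phi),\Phi)$ thus annihilates $(F,Du^*)$. By the Hahn–Banach theorem, there are smooth $V_n$ with $V_n\to Du^*$ and $D\cdot(AV_n)\to F$, both in $L^p(\Omega)$.

Take any smooth $u_n\to u^*$ in $W^{1,p}(\Omega)$. All three terms of $\mathcal L^{VS}_p(u_n,V_n)$ tend to zero. ∎

### 4.2 Sharpness

The proof used $q\ge p'$ to mollify the solution and $q\ge p$ to truncate the dual variable. Each condition is necessary.

**Theorem 8.** *For $d\ge1$ and $1\le q<\max\{p,p'\}$, some $(p,q)$-problem has $\inf\mathcal L_p^{VS}>0$.*

*Proof.* Let $\Omega=(-1,1)^d$, $A=a(x_1)\,e_1\otimes e_1$ and $b=c=f=0$. Choose $a$ as follows.

- If $q<p'$, take $a=|x_1|^\alpha$ with $1-1/q<\alpha<1/p$.
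- Otherwise $q<p$, and we take $a=1+|x_1|^\alpha$ with $1-1/q<\alpha<1-1/p$.

In both cases $a\in W^{1,q}$ and $1/a\in L^p$. Thus $u^*=\int_0^{x_1}a^{-1}$ is a generalized solution with $g=Tu^*$. Put $I=\int_{-1}^1a^{-1}>0$.

Let $(u,V)$ have finite loss. On almost every line parallel to the $x_1$-axis, the functions $u$, $V_1$ and $aV_1$ belong to $W^{1,p}(-1,1)$, and so are continuous.

We claim that $aV_1$ vanishes at $x_1=0$. In the first case this holds because $a(0)=0$. In the second, $V_1(0)\ne0$ would put $a=(aV_1)/V_1$ in $W^{1,p}$ near $0$, which is false.

It follows that $|V_1|\le a^{-1}\|D_1(aV_1)\|_{L^1(-1,1)}$ on each such line. Since $g$ increases by $I$ between its endpoints,

$$I\le|u-g|(1)+|u-g|(-1)+\|D_1u-V_1\|_{L^1(-1,1)}+I\,\|D_1(aV_1)\|_{L^1(-1,1)} .$$

Integrating over the lines and applying Hölder's inequality gives $I\le C\mathcal L^{VS}_p(u,V)$. ∎

**Corollary 9.** *Let $1\le p<\infty$ and $1\le q\le\infty$.*

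1. *For $d\ge1$, VS-PINNs reach every generalized solution of every $(p,q)$-problem if and only if $q\ge\max\{p,p'\}$.*
2. *For $d\ge2$, PINNs do so if and only if $q=\infty$.*

*Outside these ranges, there is a problem for which the corresponding loss has a positive infimum.*

*Proof.* Sufficiency is Theorem 7, and necessity for VS-PINNs is Theorem 8. For PINNs with $p>1$, use Theorem 1 and Proposition 5. For $p=1$, use Theorem 8 and the identity $\mathcal L_1(u)=\mathcal L_1^{VS}(u,Du)$. ∎

### 4.3 Discussion and Implications

- **The gain comes from relaxing the constraint.** Park et al. (2024) observe that imposing $V=Du$ exactly recovers the PINN problem. For the equation of Theorem 1, the constrained problem has infimum at least $\lambda_{\mathcal N}(\mathsf d_p(f)-\varepsilon)$. The penalized problem has infimum zero for every finite $\lambda_D$.

- **Rougher activations do not remove the barrier.** Suppose $v\in W^{1,r}(\Omega)$ for some $r>p$, and $L_av\in L^p$. Lemma 6 gives $L_av_\epsilon\to L_av$ in $L^p_{loc}$. Since $w$ has compact support, (16) gives $\int wL_av=0$, and (4) follows. The barrier therefore applies to every network with a Lipschitz activation, when its residual is taken in distributions.

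- **A natural regularizer restores the barrier.** On a cube and for $1<p<\infty$, every $V\in W^{1,p}$ can be written as $Dv+V_0$ with $v\in W^{2,p}$ and $\|V_0\|_{W^{1,p}}\le C\|\operatorname{curl}V\|_{L^p}$ (Iwaniec and Lutoborski, 1993). For the equation of Theorem 1, (3) and (4) then give

  $$\|D\cdot(AV)+f\|_{L^p}+C\|\operatorname{curl}V\|_{L^p}\ge\mathsf d_p(f)-\varepsilon .$$

  An $L^p$ penalty on $\operatorname{curl}V$, with any positive weight, thus keeps the loss away from zero, although the penalty vanishes at the true gradient.

- **The choice of auxiliary variable matters.** First-order least-squares networks (Cai et al., 2020) parameterize the flux $ADu$ in place of the gradient. Their loss does not differentiate $A$, and mollifying the flux as in Step 1 of Theorem 7 makes it small for any bounded $A$. The threshold $\max\{p,p'\}$ belongs specifically to gradient splitting.

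## 5 Conclusion

The convergence theorem for VS-PINNs assumes that the loss tends to zero and that the auxiliary variable converges. We showed that these hypotheses can be met for every generalized solution exactly when $q\ge\max\{p,p'\}$. For PINNs, no finite Sobolev exponent suffices when $d\ge2$. When $d\ge3$ and $p>1$, no modulus of continuity weaker than Lipschitz suffices either, even for a small perturbation of the wave equation with a smooth source.

The restriction to finite $p$ is necessary. For $p=\infty$ a reachable solution is $C^1$, which excludes the solution $|t-s|$ of the ordinary wave equation.

Two questions remain. The proof of Theorem 7 uses duality and gives no bound on the size of the networks. We also do not know whether, in a single space dimension, a barrier can occur for a strictly hyperbolic equation with coefficients in every $W^{1,q}$, $q<\infty$.
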